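# Causal Identification under Approximate Markov Equivalence and Bounded Cancellation: Calculus, Confidence Intervals, and Completeness

Claude

*Autonomous unpublished manuscript*

## Abstract

The complete calculus for identifying causal effects from a partial ancestral graph (PAG) presupposes an oracle for exact conditional independence. No sample supplies such an oracle, and one arbitrarily weak edge can destroy identification. We develop a version of the theory that needs no exact independence. We consider acyclic nonparametric models with any number of independent hidden variables, bounded mechanism densities, and an observational density bounded away from zero. Our assumption, *K-faithfulness*, limits cancellation but allows arbitrarily weak edges.

First, we prove under this assumption that every rule of the PAG calculus, and hence every formula returned by the complete algorithm CIDP, has an error at most linear in the violation of the PAG's independences. The constant is explicit. It depends on the PAG's weakest dependence, but not on the hidden variables. Second, if each mechanism reads a bounded number of inputs at a time, a specified small random perturbation makes the model K-faithful with high probability. Here K depends on neither the edge strengths nor the number of hidden variables. Third, for finite domains and known K, we construct confidence intervals that are valid uniformly over positive K-faithful models. They shrink at the parametric rate whenever CIDP succeeds on the true PAG. When CIDP fails, there is a model with that PAG at which no such interval shrinks.

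## 1 Introduction

A central promise of causal inference is that the consequences of an intervention can sometimes be computed from passive observation [Pearl, 2000]. When the causal diagram is unknown, this takes two steps. The FCI algorithm turns the conditional independences of the data into a PAG, which represents a Markov equivalence class of diagrams [Zhang, 2008]. An identification procedure then looks for a formula that is valid throughout the class. Jaber et al. [2022] completed the second step, with a calculus and an algorithm, CIDP, that identify every conditional effect $P_{\mathbf x}(\mathbf y|\mathbf z)$ that the PAG determines.

Their theory takes the true PAG from an independence oracle. A sample, however, can show only that a dependence is small. Robins and Wasserman [1999] argued that with many potential confounders, some weak confounding should always be expected. In that case the true PAG may identify nothing, while the PAG suggested by the data is false. Robins et al. [2003] proved that faithfulness alone permits no uniformly consistent inference. The question left open is whether a PAG that is nearly right gives effects that are nearly right.

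One response is strong faithfulness, which permits hidden variables but forbids weak dependences [Zhang and Spirtes, 2003, Colombo et al., 2012]. Another is k-triangle-faithfulness, which permits weak edges but assumes that there are no hidden confounders. Spirtes and Zhang [2014] introduced it for linear Gaussian models. Wang and Spirtes [2021] extended it to nonparametric models and listed hidden variables as an open problem. In related work, Zhao [2026] studies how weak edges affect confidence intervals after discovery in linear DAG models, and Schulman and Srivastava [2016] study the sensitivity of identification in a known diagram.

We treat nonparametric mechanisms, hidden variables and weak edges together. Our contributions are as follows.

1. We attach error terms to the PAG calculus (Thm. 1) and to CIDP (Thm. 3). For K-faithful models with the density bounds above, the error is linear in the observable violation of the PAG's independences, provided its dependences are bounded below. The true diagram need not belong to the PAG's class.

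2. We show that K-faithfulness is typical, uniformly over all edge strengths. This holds for random finite probability tables (Prop. 2). It also holds, with no dependence on the number of hidden variables, after a small perturbation of any model whose mechanisms read boundedly many inputs at a time (Thm. 2).

3. Given K, we construct confidence intervals that remain valid however the PAG is chosen from the data (Thm. 4). For finite domains, success of CIDP is exactly the graphical condition that guarantees that such intervals can shrink, and they then shrink as $N^{-1/2}$ in the sample size $N$ (Thm. 5).

## 2 Preliminaries

Bold letters denote sets of variables or their values. There are $n\ge2$ observed variables $\mathbf V$.

**Structural Causal Models.** Each $V\in\mathbf V$ has a standard Borel domain $\Omega_V$ with a finite reference measure $\mu_V$. For a finite domain we use counting measure and assume $|\Omega_V|\ge2$. A *model* has an ordering of $\mathbf V$, at most countably many hidden variables, and a private *selector* $\xi_V$ for each $V$. The hidden variables and selectors are mutually independent.

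The selector determines a set $F_V$ of *active inputs*, chosen among the hidden variables and the predecessors of $V$. Using further private noise, $V$ is drawn from a density $k_V\le1$ that depends only on $\xi_V$ and the values of $F_V$. A structural causal model with independent exogenous variables and bounded mechanism densities takes this form after rescaling $\mu_V$, since the selectors may be constant. For finite domains the bound is automatic. The analyst knows neither the ordering nor the hidden variables.

Interventional densities are $P_{\mathbf x}(\mathbf v\setminus\mathbf x)=E\prod_{V\notin\mathbf X}k_V$. Statements about densities hold almost everywhere, and suprema and infima are essential. Put $p=\inf P(\mathbf v)$, and call the model *positive* if $p>0$. Since $k_V\le 1$, and hence $\mu_V(\Omega_V)\ge1$, every marginal density satisfies
$$p\le P_{\mathbf x}(\mathbf s)\le1. \tag{1}$$

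**Active Graphs.** The *strength* of an edge $I\to V$ is $\Pr(I\in F_V)$. The edges of positive strength form the graph of the model. Its *diagram* omits the hidden variables and joins any two children of a hidden variable by a bidirected edge. A graph or model is *compatible* with any diagram that contains its own.

Reading a weak edge as a rarely active one goes back to Kalikow [1990]. For finite probability tables, selectors can always be chosen so that an edge's strength is comparable to the largest change that its input causes in the table (Lemma 2).

Draw $r$ independent copies of every selector. We write $\mathcal H_r$ for the random graph of all edges that are active in at least one copy.

**Graphical Notions.** A *triple* $\tau=(A,B|\mathbf C)$ consists of an unordered pair of observed variables and a set of other observed variables. There are at most $4^n/2$ triples. A triple is *open* in a graph if $\mathbf C$ does not d-separate $A$ from $B$, and *separated* otherwise. Its *dependence* is
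$$\operatorname{dep}(\tau)=\sup\big|P(a,b,\mathbf c)P(\mathbf c)-P(a,\mathbf c)P(b,\mathbf c)\big|.$$
This vanishes exactly when $A$ and $B$ are independent given $\mathbf C$.

**Ancestral Graphs.** A PAG $\mathcal P$ represents the class of all diagrams with a given set of separated triples. The calculus of Jaber et al. [2022] gives conditions on $\mathcal P$ for the three equalities
$$P_{\mathbf w}(\mathbf y|\mathbf x,\mathbf z)=P_{\mathbf w}(\mathbf y|\mathbf z),\quad P_{\mathbf w,\mathbf x}(\mathbf y|\mathbf z)=P_{\mathbf w}(\mathbf y|\mathbf x,\mathbf z),\quad P_{\mathbf w,\mathbf x}(\mathbf y|\mathbf z)=P_{\mathbf w}(\mathbf y|\mathbf z). \tag{2}$$
Appendix A states the results that we borrow. The other appendices contain the proofs.

## 3 A Causal Calculus for Approximate Independence

Sec. 3.1 shows what exact independence and strong faithfulness leave out. Sec. 3.2 introduces our assumption and the calculus. Sec. 3.3 examines how restrictive the assumption is.

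### 3.1 Exact and Strong Faithfulness

Faithfulness requires $\operatorname{dep}(\tau)>0$ for every open triple. Strong faithfulness requires a fixed positive lower bound, which can fail on a large part of the parameter space [Uhler et al., 2013]. Neither condition explains the following situation.

**Example 1.** Let $A$, $B$ and a hidden $U$ be independent fair signs, and let $0<s,t\le1/4$. The variable $X$ copies $A$, $B$ or $U$ with probabilities $s$, $1/3$ and $1/3$. The variable $Y$ copies $X$ or $U$ with probabilities $1/2$ and $t$. Each is a fair sign otherwise. Then
$$P(a,x,y)=\tfrac18\big[(1+sax)(1+xy/2)+txy/3\big].$$
The edge $X\to Y$ is confounded, so CIDP fails for $P_x(y)$ on the true PAG. Also $\operatorname{dep}(A,Y|X)=st/48$, so strong faithfulness fails as $t\to0$. Yet $|P_x(y)-P(y|x)|=t/6$. The approximate independence points to an approximately correct formula.

### 3.2 A Calculus with Error Terms

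We first quantify how open a triple is.

**Definition 1 (Strength).** The strength of a triple is $\operatorname{str}(\tau)=\Pr(\tau\text{ is open in }\mathcal H_2)$.

Two copies are needed because conditioning on a collider can link inputs that are never active together, as $A$ and $U$ are in Example 1.

**Proposition 1 (Markov inequality).** *In every model, $\operatorname{dep}(\tau)\le\operatorname{str}(\tau)$.*

Path and percolation bounds on the directed flow of information are due to Evans and Schulman [1999] and Polyanskiy and Wu [2017]. Prop. 1 is a counterpart for d-separation. Our assumption is that it can be reversed up to a constant.

**Definition 2 (K-faithfulness).** A model is K-faithful if $\operatorname{str}(\tau)\le K\operatorname{dep}(\tau)$ for every triple $\tau$.

The idea of bounding a dependence below by a causal strength comes from the k-constraint and k-triangle conditions [Zhang and Spirtes, 2003, Spirtes and Zhang, 2014]. Those conditions use single edges, whereas Def. 2 uses connecting paths.

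If all open triples have dependence at least $\lambda$, the model is $(1/\lambda)$-faithful. Conversely, an open triple has positive strength by Lemma 1, so K-faithfulness implies faithfulness. The K-faithful models thus exhaust the faithful ones as $K$ grows. For fixed $K$, dependences may still be arbitrarily small, provided the paths that carry them are weak.

A *pattern* $(\mathcal I,\mathcal D)$ is a pair of sets of triples. A diagram *fits* it if all triples in $\mathcal I$ are separated and all triples in $\mathcal D$ are open. The pattern *licenses* an equality in (2) if the equality holds in every model that has positive mechanisms and is compatible with a fitting diagram. The pattern of a PAG lists all its separated and all its open triples, and it licenses every applicable rule of the PAG calculus. For any pattern, put
$$\varepsilon=\sum_{\tau\in\mathcal I}\operatorname{dep}(\tau),\qquad \lambda=\min_{\tau\in\mathcal D}\operatorname{dep}(\tau),\qquad \Gamma=\min\Big\{\Big(\frac{6n}{\lambda}\Big)^{2n},\ \frac{(2|\mathcal D|+2)^{2n}}{\prod_{\tau\in\mathcal D}\operatorname{dep}(\tau)}\Big\},$$
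with $\lambda=1$ if $\mathcal D$ is empty. All three quantities are functions of $P(\mathbf V)$.

**Theorem 1 (Calculus).** *Consider a positive K-faithful model and any pattern with $\lambda>0$.*

1. *For every equality in (2) that the pattern licenses, the logarithms of the two sides differ by at most*
$$\gamma=\Gamma K\varepsilon/p^2 .$$
2. *If $\Gamma K\varepsilon<1$, some subgraph of the true diagram fits the pattern.*

*The inequality of Def. 2 is needed only for the triples in $\mathcal I$.*

Part 1 makes no assumption about the true diagram, which may be complete. Part 2 says that if the dependences split into a large group and a sufficiently small group, thresholding them gives exactly the independence oracle of some PAG. Patterns smaller than that of a PAG allow one to ignore dependences of intermediate size that are irrelevant to the query.

The next example shows that the order of the bound is attained.

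**Example 2.** Take $\mathcal I=\{(A,B|\emptyset),(A,Y|X)\}$ and $\mathcal D=\{(A,X|\emptyset),(B,X|\emptyset)\}$, a form of the Y-structure [Mani et al., 2006]. In a fitting diagram $X$ is not an ancestor of $A$, since otherwise $(A,B|\emptyset)$ would be open. So $A$ has a collider-free path into $X$. An open back-door path from $X$ to $Y$ would then open $(A,Y|X)$. Hence the pattern licenses $P_x(y)=P(y|x)$.

In Example 1, $\operatorname{str}(A,B|\emptyset)=0$ and $\operatorname{str}(A,Y|X)\le4st$, so $K=192$ works on $\mathcal I$ for all $s$ and $t$. The dependences in $\mathcal D$ are $s/4$ and $1/12$, and $p$ is bounded below. Thm. 1 gives $\gamma=O(t)$ uniformly in $s$, which is the true order of the error.

One might try to prove the theorem by deleting weak edges until the pattern holds exactly. That argument loses the linear rate.

**Example 3.** Let $X$ always read the hidden variables $U_1,U_2$, and let $A$ and $B$ always read $X$. Let $A$ read $U_1$, and $B$ read $U_2$, each with probability $t$. For the PAG whose only separated triple is $(A,B|X)$, Prop. 1 gives $\varepsilon\le4t^2$. Restoring this separation requires deleting an edge of strength at least $t\ge\sqrt\varepsilon/2$.

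Our proof instead exchanges selectors between two copies of the model. All contributions to the error then cancel exactly, except on an event whose probability K-faithfulness controls.

### 3.3 How Restrictive Is the Assumption?

The usual argument for faithfulness is that it holds for almost all parameters [Meek, 1995]. This gives no control of $K$ as edges become weak. The next two results provide that control.

Fix an ordering, $h$ hidden variables, finite domains of size at least two for all variables, and a number $s_e\in[0,1]$ for each possible edge $e$. Let $\Theta(s)$ be the convex set of hidden marginals and probability tables in which changing the input $I$ alone changes no entry of $V$'s table by more than $s_{I\to V}$.

**Proposition 2.** *Let $\sigma,\delta\in(0,1)$. Draw parameters with density at most $1/\sigma$ relative to the uniform distribution on $\Theta(s)$. With probability at least $1-\delta$, they are realized by a K-faithful model with $K=c(\sigma\delta)^{-2(n+h)}$. The constant $c$ depends on the number of variables and their domains, but not on $s$.*

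To remove the dependence on the hidden variables, we use smoothed analysis [Spielman and Teng, 2004]: an arbitrary model is chosen first and then slightly perturbed.

Split each $\Omega_V$ into two parts of measure at least 1, rescaling $\mu_V$ if necessary. The *bit* of $V$ records the part in which it lies. Give each hidden variable a fair bit, appending one if necessary. The *label* of an observed input is its name together with its bit. The label of a hidden input is its bit alone. There is also a dummy input with a blank label.

**Definition 3 (σ-perturbation).** Draw $\rho$ uniformly from $[0,\sigma]$. For each $V$ and each ordered pair of labels, independently draw an entry of a table $T_V$ uniformly from $[0,1]$. These numbers are then fixed. In the perturbed model, each $V$ uses its old mechanism with probability $1-\rho$. Otherwise it does the following.

1. It pools two independent copies of $F_V$ with the dummy input.
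2. It picks two members of the pool independently and uniformly.
3. It draws a bit with the probability that $T_V$ assigns to their labels.
4. It outputs a $\mu_V$-uniform value with that bit.

The perturbation keeps the diagram and multiplies each edge strength by a factor in $[1-\sigma,1+\sigma]$. It moves each interventional distribution by at most $n\sigma$ in total variation. In particular, weak edges remain weak, even those far weaker than $\sigma$.

**Theorem 2 (Typicality).** *Let $\sigma,\delta\in(0,1)$ and $\Delta\ge1$. Take any model with $|F_V|\le\Delta$ and $\mu_V(\Omega_V)\le\beta$ for all $V$, with domains split as above. With probability at least $1-\delta$, its σ-perturbation is positive and K-faithful for*
$$K=c_n(\beta\Delta)^{2n}(\sigma\delta)^{-4n},$$
*where $c_n$ depends only on $n$.*

The bound $\Delta$ limits the number of inputs that are active at once. A variable may still have infinitely many hidden causes, and every pair of variables may be confounded.

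## 4 Effect Identification without an Oracle

Sec. 4.1 bounds the error of CIDP when $P(\mathbf V)$ is known. Sec. 4.2 treats samples and proves completeness.

### 4.1 Identification from a Distribution

When CIDP succeeds on $\mathcal P$, it returns an expression $\varphi$ built from marginals of $P(\mathbf V)$ by products, quotients and integrals. This expression can be derived from $P_{\mathbf x}(\mathbf y|\mathbf z)$ in the PAG calculus. Let $R$ be the number of rule applications in the derivation, counting each rewritten occurrence. Let $L$ be the number of occurrences of marginals in $\varphi$, with conditionals written as quotients. Both numbers depend only on $\mathcal P$ and the query.

**Theorem 3 (Stability).** *Suppose that CIDP returns $\varphi$ for $P_{\mathbf x}(\mathbf y|\mathbf z)$ on a PAG $\mathcal P$. In every positive K-faithful model in which the pattern of $\mathcal P$ has $\lambda>0$,*
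$$\big|\log P_{\mathbf x}(\mathbf y|\mathbf z)-\log\varphi(P)\big|\le R\Big(\frac{6n}{\lambda}\Big)^{2n}\frac{K\varepsilon}{p^2}.$$

If $\varphi$ has free variables besides $\mathbf x,\mathbf y,\mathbf z$, the bound holds uniformly in them.

### 4.2 Identification from a Sample

Suppose that we have estimates $\hat P(\mathbf s)\in[0,1]$ of all marginal densities, and a number $\eta$ such that the event
$$\mathcal E=\Big\{\sup|\hat P(\mathbf s)-P(\mathbf s)|\le\eta\ \text{ for all }\mathbf S\subseteq\mathbf V\Big\}$$
has probability at least $1-\alpha$. For finite domains and $N$ independent observations, Hoeffding's inequality shows that empirical frequencies qualify with
$$\eta^2=\frac{1}{2N}\log\Big(\frac2\alpha\prod_V(1+|\Omega_V|)\Big). \tag{3}$$
For continuous domains, any simultaneous confidence band over an assumed smoothness class can be used. Write $\widehat{\operatorname{dep}}$ for the dependence computed from $\hat P$.

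> **Algorithm 1** INTERVAL$(\mathcal P,\mathbf x,\mathbf y,\mathbf z,\hat P,\eta,K)$
>
> **Input:** any PAG $\mathcal P$, with pattern $(\mathcal I,\mathcal D)$, and a query
>
> **Output:** an interval for $P_{\mathbf x}(\mathbf y|\mathbf z)$
>
> 1. $\varphi\leftarrow$ CIDP$(\mathcal P,\mathbf x,\mathbf y,\mathbf z)$
> 2. $\hat\varepsilon\leftarrow\sum_{\tau\in\mathcal I}(\widehat{\operatorname{dep}}(\tau)+4\eta)$
> 3. $\hat\lambda\leftarrow\min_{\tau\in\mathcal D}(\widehat{\operatorname{dep}}(\tau)-4\eta)$, or $1$ if $\mathcal D=\emptyset$
> 4. $\hat p\leftarrow\inf\hat P(\mathbf v)-2\eta$
> 5. **if** CIDP failed, or $\hat\lambda\le0$, or $\hat p\le0$, **return** $[0,\infty)$
> 6. $w\leftarrow R(6n/\hat\lambda)^{2n}K\hat\varepsilon/\hat p^2+L\eta/\hat p$
> 7. **return** $[\varphi(\hat P)e^{-w},\ \varphi(\hat P)e^{w}]$

**Theorem 4 (Soundness and width).** *In every positive K-faithful model, the following hold on $\mathcal E$.*

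1. *The output of Alg. 1 contains the true effect, simultaneously for all PAGs and all queries.*
2. *If CIDP succeeds on $\mathcal P$, its pattern has $\lambda>0$, and $\eta\le\min(\lambda,p)/16$, then*
$$w\le4R\Big(\frac{12n}{\lambda}\Big)^{2n}\frac{K(\varepsilon+4^{n+1}\eta)}{p^2}+\frac{2L\eta}{p}.$$

By part 1, the PAG may be learned from the same data by any method, and the intervals for several PAGs may be intersected. By part 2, the relative width is $O(\varepsilon+\eta)$ for fixed $n,K,\lambda,p$. With finite domains, violations of independence at the level of sampling noise therefore leave the parametric rate intact.

Call an interval procedure *K-honest* if, for every $N$, it covers the effect with probability at least $1-\alpha$ in every positive K-faithful model on the given domains.

**Theorem 5 (Completeness).** *Fix disjoint sets $\mathbf X,\mathbf Y,\mathbf Z$ and $0<\alpha<1/2$.*

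1. *For all finite domains and every $K$, there is a K-honest procedure that takes no graph as input and has the following property. At every positive K-faithful model whose PAG identifies $P_{\mathbf x}(\mathbf y|\mathbf z)$, its length is $O(N^{-1/2})$ with probability at least $1-\alpha$.*
2. *Suppose that a PAG $\mathcal P$ does not identify the effect. Then there are finite domains, values $\mathbf x,\mathbf y,\mathbf z$, constants $K,c>0$, and a positive K-faithful model with PAG $\mathcal P$ at which, for every $N$, every K-honest procedure has length at least $c$ with probability at least $1-2\alpha$.*

The rate in part 1 cannot be improved in general. Already in a diagram without edges, the effect is an unknown cell probability.

## 5 Conclusions

Under K-faithfulness and the stated density bounds, identification under Markov equivalence is stable. Every effect that CIDP identifies from a PAG is determined up to an error linear in the violation of that PAG's independences, however many hidden variables there are. For finite domains, the boundary drawn by CIDP is also the boundary of guaranteed, uniformly valid inference at the parametric rate.

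There are three limitations. The analyst must supply $K$, which acts as a sensitivity parameter. The constants grow very quickly with $n$, so the results establish rates and do not yet give short intervals at ordinary sample sizes. Finally, the random models of Sec. 3.3 allow inputs to interact, and we make no claim that K-faithfulness is typical within restricted families such as additive models.

## A Background Results

**Fact 1** [Jaber et al., 2022, Thm. 1]. If a rule of the PAG calculus applies in $\mathcal P$, its equality holds in every model that has positive mechanisms and is compatible with a diagram in the class of $\mathcal P$. See Chen and Mooij [2026] for a measure-theoretic treatment of the calculus.

**Fact 2** [Jaber et al., 2022, Thm. 4 and Props. 4, 6, 7]. If CIDP succeeds, its output is reached from the query by a finite chain of expressions built from densities by products, quotients and integrals. Each step is a probability identity or a rule of the PAG calculus. If CIDP fails, the effect is not identifiable in some diagram of the class.

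In the latter case, two models with finite domains that are compatible with that diagram have the same positive $P(\mathbf V)$ and different effects [Shpitser and Pearl, 2006; for positivity, Kivva et al., 2023].

**Fact 3** [Brudnyi and Ganzburg, 1973]. Let $g\ne0$ be a polynomial of degree at most $k$ on a convex body of dimension $d$. The set where $|g|\le u\sup|g|$ occupies at most a fraction $4du^{1/k}$ of the body.

A *witness* for $(A,B|\mathbf C)$ is an open path from $A$ to $B$ together with, for each collider, a directed *tail* from that collider to $\mathbf C$, possibly of length zero. The tails must be pairwise disjoint, meet the path only at their own colliders, and meet $\mathbf C$ only at their ends. Every node has at most two parents in a witness.

The next two lemmas are standard. We include their proofs for convenience.

**Lemma 1** (cf. Geiger et al. [1990]). *A triple is open in a DAG if and only if the DAG contains a witness for it.*

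*Proof.* A witness makes the triple open. Conversely, choose an open path with the fewest colliders, and a shortest tail from each collider.

Suppose that the tail of $V$ first meets the path again at $W$. Reroute the path from $V$ to $W$ along the tail. The result is open, and $V$ is no longer a collider. If $W$ has become a new collider, then the old path left $W$ towards $V$ by an outgoing edge. By acyclicity, it contained a collider strictly between them, which has also been removed. Either way the number of colliders falls, a contradiction.

If two tails meet, reroute along both up to the first node of one that lies on the other. This replaces at least two colliders by one, again a contradiction. ∎

**Lemma 2** (cf. Kalikow [1990]). *Consider a finite probability table for $V$ with $d$ inputs, in which changing input $j$ alone changes each entry by at most $s_j$. It can be realized with a selector under which input $j$ has strength at most $d|\Omega_V|s_j$.*

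*Proof.* Order the inputs so that $s_1\ge\dots\ge s_d$. Let $a_j(v)$ be the minimum of the entry for $v$ over all inputs after the $j$th, and put $a_{-1}=0$. Then $a_j$ depends only on the first $j$ inputs and increases with $j$. Moreover,
$$\sum_va_j(v)\ge b_j:=1-|\Omega_V|\sum_{l>j}s_l.$$
Partition $[0,1)$ into intervals of lengths $a_j(v)-a_{j-1}(v)$, ordered first by $j$ and then by $v$. Let a uniform $\xi_V$ select $v$ through this partition. If $\xi_V<b_j$, the result depends only on the first $j$ inputs. Let $F_V$ consist of the first $j$ inputs for the least such $j$. Input $j$ is then active with probability at most $1-b_{j-1}\le d|\Omega_V|s_j$. ∎

## B Proofs of Section 3.2

The first lemma combines duplication of variables with polarization of a polynomial identity.

**Lemma 3 (Exchange).** *Let $\Phi=p_1p_2-p_3p_4$, where each $p_i$ is a marginal observational or interventional density, viewed as a function of $\mathbf v$. Let $\mathbb G$ be a set of diagrams. Suppose that $\Phi=0$ in every model that has positive mechanisms and is compatible with a member of $\mathbb G$. Then, in every model,*
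$$|\Phi|\le\Pr(\mathcal H_2\text{ is compatible with no member of }\mathbb G).$$

*Proof.* The hypothesis extends to mechanisms that are not positive. Indeed, mixing each mechanism with the uniform density adds no edge, and we may let the mixing weight tend to zero along a sequence.

For selector values $\nu=(\nu_V)$, let $p_i[\nu]$ be the density obtained by freezing the selectors at $\nu$. Then $0\le p_i[\nu]\le1$ and $p_i=E\,p_i[\xi]$. For independent copies $\xi^1,\xi^2$,
$$\Phi=E\big(p_1[\xi^1]p_2[\xi^2]-p_3[\xi^1]p_4[\xi^2]\big).$$
For any subset of $\mathbf V$, exchanging $\xi^1_V$ and $\xi^2_V$ for all $V$ in the subset preserves the joint law. Let $\Psi(\xi^1,\xi^2)$ be the average of the integrand over these $2^n$ exchanges. Then $\Phi=E\Psi$ and $|\Psi|\le1$.

Fix values $\nu^1,\nu^2$ whose joint active graph is compatible with a member of $\mathbb G$. We show that $\Psi(\nu^1,\nu^2)=0$.

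Let $M_t$ be the model in which the selector of $V$ uses $\nu^1_V$ with probability $t_{V1}$ and $\nu^2_V$ with probability $t_{V2}$. The hidden variables are unchanged. In $M_t$,
$$p_i=\sum_{j\in\{1,2\}^{\mathbf V}}\Big(\prod_Vt_{Vj_V}\Big)\,p_i\big[(\nu_V^{j_V})_V\big].$$
So the value of $\Phi$ in $M_t$ is a polynomial in $t$ that is homogeneous of degree two in each pair $(t_{V1},t_{V2})$. The monomial $\prod_Vt_{V1}t_{V2}$ arises exactly when the two factors of a product use opposite copies at every $V$. Its coefficient is therefore $2^n\Psi(\nu^1,\nu^2)$.

Every $M_t$ is compatible with a member of $\mathbb G$. Hence, for almost every $\mathbf v$, the polynomial vanishes at all rational choices of the probabilities $t$. By continuity and homogeneity it vanishes on the positive orthant, and so identically. Thus $\Psi(\nu^1,\nu^2)=0$ for almost every $\mathbf v$. Fubini's theorem gives the bound. ∎

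**Proof of Proposition 1.** Apply Lemma 3 to $P(a,b,\mathbf c)P(\mathbf c)-P(a,\mathbf c)P(b,\mathbf c)$, with $\mathbb G$ the set of diagrams that separate $\tau$. The hypothesis is the soundness of d-separation. ∎

**Lemma 4 (Two copies suffice).** *For $r\ge2$,*
$$\Pr(\tau\text{ is open in }\mathcal H_r)\le\binom r2^n\operatorname{str}(\tau).$$

*Proof.* Choose two of the $r$ copies at each observed variable, and keep only the edges into it that are active in those two. There are $\binom r2^n$ such choices. By independence, each produces a graph distributed as $\mathcal H_2$.

If $\tau$ is open in $\mathcal H_r$, it has a witness there. Observed variables have at most two parents in the witness, and hidden variables have none. So some choice keeps the whole witness. A union bound over the choices finishes the proof. ∎

**Proof of Theorem 1.** Let $\mathbb G$ be the set of diagrams that fit the pattern. For $r\ge0$, let $\pi_r$ be the probability that all triples of $\mathcal D$ are open in $\mathcal H_r$. By Lemma 4 and K-faithfulness on $\mathcal I$,
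$$\Pr(\text{some triple of }\mathcal I\text{ is open in }\mathcal H_{r+2})\le\binom{r+2}2^nK\varepsilon. \tag{4}$$

We first show that for some $r$,
$$\binom{r+2}2^n\Big/\pi_r\le\Gamma. \tag{5}$$
By Prop. 1, each pair of copies opens $\tau$ with probability at least $\operatorname{dep}(\tau)$, and disjoint pairs are independent.

- Take $r=2|\mathcal D|$ and assign one pair to each triple. Then $\pi_r\ge\prod_{\mathcal D}\operatorname{dep}(\tau)$, which gives the second expression in $\Gamma$.
- Take $r=2\lceil2n/\lambda\rceil$. Then $1-\pi_r\le|\mathcal D|e^{-2n}\le1/2$ and $r+2\le6n/\lambda$. The left side of (5) is at most $2\cdot2^{-n}(6n/\lambda)^{2n}$, which gives the first expression.

Fix $r$ satisfying (5).

For part 1, write the licensed equality as $p_1/p_3=p_4/p_2$ and put $\Phi=p_1p_2-p_3p_4$. Draw $\mathcal H_2$ and $\mathcal H_r$ independently, so that their union is distributed as $\mathcal H_{r+2}$.

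Suppose that $\mathcal H_2$ is compatible with no member of $\mathbb G$, and that $\mathcal H_r$ opens all of $\mathcal D$. The union is acyclic and contains $\mathcal H_2$, so its diagram does not fit the pattern. It opens all of $\mathcal D$, so it must open a triple of $\mathcal I$. Lemma 3, independence and (4) now give
$$|\Phi|\,\pi_r\le\binom{r+2}2^nK\varepsilon.$$
Hence $|\Phi|\le\Gamma K\varepsilon$. By (1), both $p_1p_2$ and $p_3p_4$ are at least $p^2$. Their logarithms therefore differ by at most $\Gamma K\varepsilon/p^2$.

For part 2, suppose $\Gamma K\varepsilon<1$. By (5), the probability in (4) is less than $\pi_r\le\pi_{r+2}$. So with positive probability $\mathcal H_{r+2}$ opens all of $\mathcal D$ and none of $\mathcal I$. Almost surely it is a subgraph of the true graph. ∎

## C Proofs of Section 3.3

In each case we exhibit one parameter value at which the dependence is comparable to the strength, and then apply Fact 3. This is a quantitative form of the argument of Meek [1995].

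The *shape* of a witness is obtained by erasing the names of its hidden variables. Hidden variables are never adjacent, so the number of shapes is bounded by some $S_n$ that depends only on $n$.

A *parity model* for a shape is a binary model with fair hidden bits and the following mechanisms. Each observed variable outputs a fresh fair bit with probability at least $1/2$, and always does so if it has no parents in the shape. Otherwise it outputs the sum modulo 2 of its observed parents in the shape and of as many hidden bits as the shape assigns to it. Its selector decides between these options and chooses the hidden bits, with repetition allowed.

**Lemma 5.** *In a parity model for a shape of $(A,B|\mathbf C)$, let $q$ be the probability that the selected edges form a witness of that shape. Then, for some $\mathbf c$ and for $a=b=0$,*
$$\big|P(a,b,\mathbf c)P(\mathbf c)-P(a,\mathbf c)P(b,\mathbf c)\big|\ge8^{-n}q.$$

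*Proof.* Flip all hidden bits and all observed non-colliders on the path, including $A$ and $B$. This preserves every mechanism. A non-collider flips together with its parent, if it has one. Both parents of a collider flip, so their sum is unchanged. The tails and the remaining variables are unaffected.

No variable of $\mathbf C$ is flipped. So the law of $(A,B,\mathbf C)$ is invariant under flipping $A$ and $B$ together. With $e_{\mathbf c}=E[(-1)^{A+B}1_{\mathbf C=\mathbf c}]$, the quantity in the lemma therefore equals $P(\mathbf c)|e_{\mathbf c}|/4$.

Let $W$ be the sum modulo 2 of $A$, $B$ and the ends of all tails. Given the selectors, $W$ is a linear form in independent fair bits, so the conditional mean of $(-1)^W$ is 0 or 1.

If the selected edges form a witness of the shape, then $W=0$. To see this, cut the path at its colliders. Each piece has a single source, whose bit is carried to both ends of the piece. Each tail copies its collider. So every source bit enters $W$ twice.

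It follows that $E(-1)^W\ge q$. The tails end in $\mathbf C$, so $E(-1)^W=\sum_{\mathbf c}\pm e_{\mathbf c}$, and some $\mathbf c$ has $|e_{\mathbf c}|\ge2^{-|\mathbf C|}q$. The fresh bits give $P(\mathbf c)\ge4^{-|\mathbf C|}$. Since $|\mathbf C|\le n-2$, the claim follows. ∎

**Proof of Theorem 2.** Almost surely $\rho>0$ and all table entries lie in $(0,1)$, so the perturbed model is positive.

Fix a triple $\tau$, and let $s$ be its strength in the original model. A perturbed active set can be coupled to lie in the union of two independent original ones. By Lemma 4 with $r=4$, the perturbed strength is at most $6^ns$. We may assume $s>0$.

Some shape occurs in the original $\mathcal H_2$ with probability at least $s/S_n$. For each $V$ that has parents in this shape, list them as an ordered pair, padding with the dummy input. Define $T_V^*$ as follows. If the two labels match this pair apart from their bits, the entry is $3/4$ when the bits have odd sum and $1/4$ when they have even sum, counting the dummy as 0. All other entries, and all entries for the other variables, are $1/2$.

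At $(\rho,T)=(1,T^*)$, the bits follow a parity model for the shape. The pools in Def. 3 form a copy of $\mathcal H_2$ and have at most $2\Delta+1$ members each. If they contain a witness of the shape, each variable picks its parents in that witness, in order, and uses their sum with probability at least $1/(2(2\Delta+1)^2)$. Thus
$$q\ge\big(2(2\Delta+1)^2\big)^{-n}s/S_n.$$

Let $g(\rho,T)$ be the average of $P(a,b,\mathbf c)P(\mathbf c)-P(a,\mathbf c)P(b,\mathbf c)$, under the reference measure, over the values with the bits supplied by Lemma 5. Then $|g|\le\operatorname{dep}(\tau)$. Each mechanism has degree at most two in $(\rho,T)$. So $g$ is a polynomial of degree at most $4n$ on a unit cube of dimension $d\le1+n(2n+1)^2$.

At $(1,T^*)$, each marginal density is the probability of the corresponding bits divided by the measures of their parts. Lemma 5 therefore gives
$$\sup|g|\ge\beta^{-2n}8^{-n}q.$$

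The law of $(\rho,T)$ has density at most $1/\sigma$ on the cube. Put $u=(\sigma\delta/(4^{n+1}d))^{4n}$. By Fact 3, except with probability $\delta/4^n$,
$$\operatorname{dep}(\tau)\ge u\big(16\beta^2(2\Delta+1)^2\big)^{-n}s/S_n.$$
Compare this with the upper bound $6^ns$ on the perturbed strength, use $2\Delta+1\le3\Delta$, and take a union bound over the triples. ∎

**Proof of Proposition 2.** Realize the tables by Lemma 2, and fix $\tau$. For a witness $\omega$ made of possible edges, put
$$s(\omega)=\prod_V\ \min\{s_e: e\in\omega\text{ points into }V\},$$
omitting the variables that have no parents in $\omega$. A union bound over witnesses gives $\operatorname{str}(\tau)\le c'\max_\omega s(\omega)$ throughout $\Theta(s)$. Here $c'$ depends only on the number of variables and their domains. We may assume that the maximum is positive. Let $\omega$ attain it.

Number the values of each variable from 0 and read inputs modulo 2. Consider the parity model, supported on the values 0 and 1, in which $V$ sums its parents in $\omega$ with probability half the smallest $s_e$ on those edges. This model belongs to $\Theta(s)$ and has $q\ge2^{-n}s(\omega)$.

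By Lemma 5, one of the polynomials defining $\operatorname{dep}(\tau)$ has supremum at least $16^{-n}s(\omega)$ in absolute value on $\Theta(s)$. Its degree is at most $2(n+h)$. Apply Fact 3 in the affine hull of $\Theta(s)$, whose dimension is bounded independently of $s$. A union bound over the triples finishes the proof as before. ∎

## D Proofs of Section 4

We use one observation twice. Suppose that two positive functions have ratio in $[e^{-\gamma},e^{\gamma}]$. This remains true after multiplying both by the same positive function, taking reciprocals, or integrating out a variable. Hence replacing one occurrence of the first function by the second changes the logarithm of an expression by at most $\gamma$.

**Proof of Theorem 3.** Evaluate every expression of the chain in Fact 2 in the true model. All densities are positive by (1), so the probability identities are exact. By Fact 1, the pattern of $\mathcal P$ licenses every rule used. By Thm. 1 and the observation, each of the $R$ rule applications changes the logarithm by at most $\gamma$. Finally, $\Gamma\le(6n/\lambda)^{2n}$. ∎

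**Proof of Theorem 4.** On $\mathcal E$ we have $|\widehat{\operatorname{dep}}(\tau)-\operatorname{dep}(\tau)|\le4\eta$ for every triple, because all factors lie in $[0,1]$. Hence $\hat\varepsilon\ge\varepsilon$, $\hat\lambda\le\lambda$ and $\hat p\le p-\eta$.

If the algorithm returns at line 5, its output contains the effect. Otherwise Thm. 3 applies, and its bound is at most the first term of $w$. By (1), all true and estimated marginals are at least $\hat p$, so their logarithms differ by at most $\eta/\hat p$. By the observation,
$$|\log\varphi(\hat P)-\log\varphi(P)|\le L\eta/\hat p.$$
This proves part 1, since $\mathcal E$ depends on neither the PAG nor the query.

For part 2, we have $\hat\lambda\ge\lambda-8\eta\ge\lambda/2$ and $\hat p\ge p-3\eta\ge p/2$. Also $\hat\varepsilon\le\varepsilon+8\eta|\mathcal I|\le\varepsilon+4^{n+1}\eta$. Substitute these bounds in line 6. ∎

**Proof of Theorem 5.** For part 1, use empirical frequencies and (3). Intersect $[0,1]$ with the outputs of Alg. 1 for all PAGs on $\mathbf V$, fixing any extra free variables arbitrarily. By Thm. 4, this procedure is K-honest.

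A K-faithful model is faithful, so its own PAG has $\varepsilon=0$ and $\lambda>0$. If this PAG identifies the effect, CIDP succeeds on it by Fact 2. On $\mathcal E$ and for large $N$, Thm. 4 gives $w=O(N^{-1/2})$. The length of the intersection is at most $1-e^{-2w}\le2w$.

For part 2, Fact 2 gives a diagram $\mathcal G$ in the class of $\mathcal P$ and finite models $M_1,M_2$ compatible with it. They have the same positive observational distribution and different effects. Let $M_0$ be a positive binary model that has diagram $\mathcal G$ and is faithful to it. Such a model exists by Thm. 2.

For $i=1,2$, run $M_i$ and $M_0$ independently, and let each observed variable be the pair of its two values. The two product models have diagram $\mathcal G$ and the same positive observational distribution. A conditional independence in a product would hold in its factor $M_0$, so both products are faithful. They are therefore K-faithful, with $1/K$ the least positive dependence, or $K=1$ if there is none.

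The effect in each product is the effect in $M_i$ times the same positive factor from $M_0$. So the two effects differ by some $c>0$. The samples have the same law in both products. A K-honest interval thus contains both effects with probability at least $1-2\alpha$, and it then has length at least $c$. ∎
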